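# Tight Lower Bound for Two-Way Local Branching for X3SAT in the Number of Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yin obtained the bound $O(1.15855^m)$ for exact 3-satisfiability (X3SAT), where $m$ is the number of clauses, by taking the worst branching number over a list of local cases. We study how far this method can go. A local step replaces a sub-formula of bounded size by arbitrary X3SAT formulae, one per branch, and is credited with the clauses it removes. If every step has at most two branches, the best attainable base is exactly theirs, the positive root $1.15855\ldots$ of $x^7=x^4+1$. With any number of branches, the base is at least $2/\sqrt3=1.15470\ldots$. These lower bounds concern analyses that use $m$ as the measure. They are unconditional for the base cases of Zhou and Yin, and hold for arbitrary polynomial-time base cases unless P = NP. We also show that their algorithm, with its printed rules and a suitable tie-breaking, takes $\Omega(2^{m/5})$ steps.

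## 1 Introduction

X3SAT asks whether a formula with at most three literals per clause has an assignment that makes exactly one literal of every clause true. It is NP-complete, and it is a standard test problem for branching algorithms. Such algorithms are usually improved by adding transformation rules and by inspecting larger neighbourhoods in the worst case. It is natural to ask where this process must stop.

For $n$ variables, Byskov, Madsen and Skjernaa [1] reached $O(1.1004^n)$, and Wahlström [2] reached $O(1.0984^n)$. Zhou and Yin [3] took the number of clauses as the parameter and obtained $O(1.15855^m)$, with $(7,3)$ as the worst branching vector. In 2026, subexponential algorithms of a different kind were announced for 3-SAT (see the account in [4]) and for exact satisfiability [5]. A lower bound of the form $c^m$ must therefore be a statement about a method.

Exponential lower bounds for backtracking without strong simplification rules follow from tree-like resolution [6]. Williams [7] asked whether limits can be proved for backtracking algorithms in a broader sense. Gao, Wang, Zhang and Liu [8] find the best branching rule for a given subgraph in the independent set problem by solving a weighted set cover problem. For circuit lower bounds, the limits of local case analysis were studied by Golovnev, Hirsch, Knop and Kulikov [9]. We know of no earlier published bound that determines the limit of local case analysis for X3SAT.

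In this paper we determine that limit for two-way branching with the measure $m$, and nearly determine it for general branching. Let $\tau=1.15855\ldots$ be the branching number of $(7,3)$. We allow rules on sub-formulae of any bounded size, with arbitrary rewriting and new variables.

- With at most two branches per step, the optimal base is exactly $\tau$ (Theorems 6 and 7).
- With any number of branches, the base is at least $2/\sqrt3$ (Theorem 6). So the exponent of [3] can fall by less than 2.3%.

The lower bounds are unconditional for the base cases of [3], and hold for all polynomial-time base cases unless P = NP. They limit what branching numbers measured in clauses can certify. They do not cover weighted measures, memoization or global separators. For the algorithm of [3] as printed, Theorem 8 adds a lower bound on the running time itself, under a suitable tie-breaking.

The proof builds a distribution on the solutions of a sub-formula under which a replacement that saves $r$ clauses keeps probability at most $(\sqrt3/2)^r$. This is a dual solution to a covering problem of the kind used in [8]. Exposing coordinates one at a time to bound the mass of a subspace is the idea of Odlyzko's lemma [10]. The constant is the one in Voorhoeve's bound on perfect matchings of cubic bipartite graphs [11].

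## 2 Problem Definitions

We write a clause as $(a,b,c)$. It is satisfied when exactly one of its literals is true. Reading $\neg x$ as $1-x$, it is the equation $a+b+c=1$. The *degree* of a variable is its number of occurrences, and a *singleton* has degree one. The *incidence graph* joins each clause to its variables. We write $F/G$ for $F$ without the clauses of $G$.

Let $m(F)$ be the number of 3-clauses of $F$. Shorter clauses are not counted, since substitution eliminates them without increasing $m$. For a set $S$ of real vectors, $\dim S$ is the dimension of its affine hull. Throughout, $\rho=\sqrt3/2$.

### 2.1 Estimating the Running Time

Let $G$ be a sub-formula of $F$. Its *boundary* $B$ is the set of variables that occur in both $G$ and $F/G$. A *replacement* is any X3SAT formula $G'$ that shares only variables of $B$ with $F/G$. Let $R(G')\subseteq\{0,1\}^B$ be the set of assignments to $B$ that extend to a solution of $G'$.

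A *local step of size $K$* chooses a sub-formula $G$ with at most $K$ clauses and replacements $G_1,\dots,G_k$ such that

$$R(G)=R(G_1)\cup\dots\cup R(G_k),\qquad r_i:=m(G)-m(G_i)\ge1. \tag{1}$$

It then recurses on the formulae $(F/G)\wedge G_i$. The equality in (1) is exactly the condition for the step to be correct in every context, because a context can fix $B$ by unit clauses. The *branching number* of the step is the root $\lambda\ge1$ of $\sum_i\lambda^{-r_i}=1$. A step is *two-way* if $k\le2$, and is a *reduction* if $k=1$.

The choice of the step may depend on all of $F$. Any bounded amount of propagation, rewriting or further branching can be included in one step by enlarging $G$. The branchings analysed in [3] are two-way local steps. This includes both uses of the connected-clauses principle, each of which cuts off four clauses.

A *local algorithm* has a constant $K$. At each node it spends polynomial time on one of four actions:

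1. It eliminates the short clauses.
2. It splits the formula into connected components.
3. It decides the formula outright (a *base case*).
4. It performs a local step of size $K$.

Its *base* $c$ is the supremum of the branching numbers of its steps. The analysis of [3, Section 2.1] then gives the time bound $c^m$ up to a polynomial factor.

The *standard base cases* are those of [3]: formulae with an empty clause, formulae of bounded size, and formulae of maximum degree at most two. The last kind is decided in polynomial time by matching [12].

## 3 Lower Bound for Local Algorithms

We first construct the hard formulae, then prove two helper principles, and finally bound all local steps.

### 3.1 Hard Formulae

A *gadget* is a formula

$$Q(y_1,y_2,y_3,y_4)=(x,s_1,y_1)\wedge(x,s_2,y_2)\wedge(x,y_3,y_4),$$

whose *private* variables $x,s_1,s_2$ occur nowhere else. It can be satisfied exactly when $y_3+y_4\le1$ and $y_1,y_2\le y_3+y_4$. This configuration produces the vector $(7,3)$ in Case 7 of [3].

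A *skeleton* is a negation-free conjunction of gadgets and other 3-clauses, called *ordinary*, in which every non-private variable has degree two. A skeleton is *$g$-spread* if no clause repeats a variable and every sub-formula with at most $g$ clauses satisfies two conditions: its incidence graph is a forest, and no tree of this forest meets two gadgets.

**Theorem 1.** Fix $g\ge3$.

(a) There are arbitrarily large connected $g$-spread formulae with a variable of degree three.

(b) X3SAT is NP-complete on $g$-spread formulae.

*Proof.* Let $H$ be a connected bipartite cubic graph of girth greater than $g$. One is obtained from a cubic graph of large girth [13] by taking a component of its bipartite double cover. By König's theorem, $H$ is a union of three perfect matchings. In particular it has no bridge.

Take a variable for each edge of $H$ and a clause for each vertex. Then split the variable of one edge into two variables $a,a'$, one for each endpoint. Call this connected formula a *wire*. Summing the equations on the two sides of $H$ gives $a=a'$, and the three matchings show that both values are possible. Every cycle in the wire, and every path from $a$ to $a'$, passes through more than $g$ clauses.

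Given a skeleton, replace the two occurrences of each non-private variable by the ends $a,a'$ of a new wire. This preserves satisfiability. Every cycle now lies in a wire or crosses one, and every path between two gadgets crosses a wire. So the result is $g$-spread.

For (a), apply this to $Q(y,y',y,y')$, with $H$ as large as desired.

For (b), we use the NP-completeness of SAT on formulae in which each clause has three literals and each literal occurs exactly twice [14]. By taking two disjoint copies, assume that the number of variables is even. For each variable $v$, introduce

$$Q(p_1,p_2,u,a)\wedge Q(n_1,n_2,u',a)\wedge(u,u',b_v),$$

where all these variables are new. For each SAT clause add an ordinary clause, using $p_1,p_2$ for the occurrences of $v$ and $n_1,n_2$ for those of $\neg v$. Finally, pair up the SAT variables, and for each pair $v,v'$ add $Q(b_v,b_{v'},z,z)$ with a new $z$.

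The last gadget forces $z=b_v=b_{v'}=0$. Hence $u'=1-u$ and $a=0$, and the remaining conditions at $v$ are $p_i\le u$ and $n_i\le1-u$. A solution of this skeleton is therefore a truth assignment together with one chosen true literal in each SAT clause. Inserting wires completes the reduction. □

### 3.2 Helper Principles

The first principle bounds the size of every formula that defines a given relation.

**Theorem 2.** Let $S=R(G')$ be nonempty. Then $B$ can be partitioned into blocks $B_1,\dots,B_\kappa$ such that $S=S_1\times\dots\times S_\kappa$, with $S_i\subseteq\{0,1\}^{B_i}$, and

$$m(G')\ge\dim S-\kappa.$$

*Proof.* Partition $B$ according to the components of $G'$, giving each variable absent from $G'$ its own block. This yields the product.

Build a component from one variable by adding clauses, each containing a variable already present. The space of real solutions starts with dimension one. A short clause cannot raise the dimension, since it determines its new variable, if it has one. A 3-clause raises it by at most one: either it has at most one new variable, or it has two and imposes an equation on them.

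So a component with $c$ 3-clauses gives $\dim S_i\le c+1$. Summing over the blocks proves the claim. □

The second principle concerns a single gadget. Let $P\subseteq\mathbb R^4$ be the hyperplane $y_3+y_4=1$. The solutions of $Q$ correspond to the origin and the eight Boolean points of $P$. Define a distribution $\pi$ on them by

$$\pi(0)=\tfrac{27}{75},\qquad \pi(y)=\begin{cases}8/75&\text{if } y\in P,\ y_1\ne y_2,\\ 4/75&\text{if } y\in P,\ y_1=y_2.\end{cases}$$

We use two functions on $\{0,1\}$: the constant $\mathbf 1$, and $\theta$ with $\theta(0)=2/3$ and $\theta(1)=4/3$. For an affine subspace $U\subseteq\mathbb R^4$, put

$$\varepsilon(U)=\begin{cases}1&\text{if } 0\notin U,\\ 0&\text{if $U$ contains a coordinate axis},\\ -1&\text{otherwise.}\end{cases}$$

**Theorem 3.** Let $f_1,\dots,f_4\in\{\mathbf 1,\theta\}$, and give each of the nine points the weight $w(y)=\pi(y)\prod_i f_i(y_i)$. Every affine subspace $U$ of codimension $d$ has total weight

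$$w(U)\le\rho^{2d+\varepsilon(U)}.$$

*Proof.* On $P$ we have $w=\frac{16}{25}\alpha(y_1,y_2)\beta(y_3)$. Up to exchanging $y_1$ and $y_2$, the values of $\alpha$ at $00,01,10,11$ are one of

$$\left(\tfrac16,\tfrac13,\tfrac13,\tfrac16\right),\quad\left(\tfrac19,\tfrac29,\tfrac49,\tfrac29\right),\quad\left(\tfrac2{27},\tfrac8{27},\tfrac8{27},\tfrac8{27}\right).$$

Up to order, the values of $\beta$ are $(\frac12,\frac12)$, $(\frac13,\frac23)$ or $(\frac49,\frac49)$.

Thus $\alpha$ gives at most $1$ to the plane, at most $2/3$ to a line, and at most $4/9$ to a point. Likewise $\beta$ gives at most $1$ in total and at most $2/3$ to a point. Project a subspace $W\subseteq P$ onto $(y_1,y_2)$ and sum over the fibres. If $W$ has codimension $e$ in $P$, we get

$$w(W)\le\tfrac{16}{25}(2/3)^e. \tag{2}$$

Case 1: $0\notin U$. Then $d\ge1$, and $U\cap P$ is empty or has codimension at least $d-1$ in $P$. The claim follows from (2), since $16/25<\rho^3$ and $2/3<\rho^2$.

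Case 2: $0\in U$ and $d\in\{0,4\}$. If $d=0$, then $w(U)\le\frac9{25}+\frac{16}{25}=1$. If $d=4$, then $w(U)\le\frac9{25}<\rho^7$.

In the remaining cases $0\in U$ and $d\in\{1,2,3\}$, so $U\cap P$ is empty or has codimension $d$ in $P$. It suffices to bound $75\,w(U)$ by the following numbers.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $U$ contains an axis | 56 | 42 | 31 |
| otherwise | 64 | 48 | 36 |

Case 3: some $f_i=\theta$. Then $75\,w(0)\le18$, and (2) gives $75\,w(U)\le18+48(2/3)^d$. This is at most $50$, $40$ and $33$ for $d=1,2,3$, which suffices unless $U$ is itself an axis. An axis meets $P$ in at most one point, where $y_1=y_2=0$. In that case $75\,w(U)\le18+48\cdot\frac16\cdot\frac23<24$.

Case 4: all $f_i=\mathbf 1$. The set $U\cap P$ has at most $2^{3-d}$ Boolean points. So $75\,w(U)\le27+8\cdot2^{3-d}$, which is $59$, $43$ and $35$.

If equality holds, then $U$ contains $2^{3-d}$ Boolean points of $P$ with $y_1\ne y_2$, and these span $U$. They all satisfy $y_1+y_2=y_3+y_4$, so $U$ contains no axis. Hence, if $U$ contains an axis, the bounds drop by at least $4$, to $55$, $39$ and $31$. □

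### 3.3 Lower Bound on the Branching Number

**Theorem 4.** Let $G$ be a sub-formula of a $g$-spread formula. Suppose that $G$ has at most $g$ clauses and contains all of every gadget that it meets. Then there is a probability distribution $\mu$ on $R(G)$ such that every replacement $G'$ with $R(G')\subseteq R(G)$ satisfies

$$\mu(R(G'))\le\rho^{\,m(G)-m(G')}.$$

*Proof.* The incidence graph of $G$ consists of $p$ *plain* trees, which have no gadget, and $h$ trees with one gadget each.

*Step 1: coordinates.* In a plain tree, choose a boundary variable as the *root*. In a gadget tree, call $y_1,\dots,y_4$ the roots. Going away from the roots, each ordinary clause has a parent variable and two children. A root or child that is not a parent is a *leaf*. The boundary consists of the leaves and the roots of the plain trees, and

$$|B|=m(G)+2p+h.$$

The real solutions of $G$ form an affine space $\mathcal A$. The roots and the first child of each ordinary clause are free coordinates on $\mathcal A$, so

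$$\dim\mathcal A=m(G)+p+h.$$

Every parent equals $1$ minus the sum of its children. Hence each root is an affine form in the leaves below it, with all coefficients $\pm1$. In particular, the boundary values determine the point of $\mathcal A$. We identify $\mathcal A$ with its image in $\mathbb R^B$, and $R(G)$ with the set of solutions of $G$.

*Step 2: the distribution.* Draw a solution in stages.

- First, for each gadget, draw its four roots according to $\pi$.
- Next, set each plain root to $1$ with probability $1/3$.
- Finally, process the ordinary clauses from the top down. If the parent is $1$, the children are $(0,0)$. Otherwise they are $(1,0)$ or $(0,1)$, with equal probability.

This defines $\mu$, independently of $G'$.

*Step 3: the clauses saved.* Let $S=R(G')$, which we may assume nonempty. Let $V$ be its affine hull and $d$ the codimension of $V$ in $\mathcal A$. Take the blocks of Theorem 2, and call $B_i$ *full* if $\dim S_i=|B_i|$. Since $|B|-\dim S=p+d$, at most $p+d$ blocks are not full.

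If a variable lies in a full block, then $V$ is invariant under changing that variable alone. The boundary variables of a plain tree satisfy an equation involving all of them, so no full block meets a plain tree. Let $o_j$ be the number of full blocks that meet the $j$th gadget tree. Then $\kappa\le p+d+\sum_jo_j$, and Theorem 2 gives

$$m(G)-m(G')\le2d+\sum_{j=1}^h(o_j-1). \tag{3}$$

We claim that if $o_j\ge2$, then $o_j=2$ and the private variable $x$ of that gadget is $0$ throughout $S$.

On the product $S$, an affine form is a sum of one part for each block. If the form takes only the values $0$ and $1$, then at most one part is nonconstant, since two such parts would produce three values. Moreover, a part that involves a variable of a full block is nonconstant.

Each leaf of the gadget tree occurs in exactly one of the forms $y_1$, $y_2$ and $x=1-y_3-y_4$. Of two full blocks meeting the tree, one therefore has no variable in $x$, and so has a variable in some $y_i$ with $i\le2$. If a point of $S$ had $x=1$, we could change it on this block to get $x=y_i=1$, which violates the gadget. So $x=0$ on $S$, and no full block has a variable in $x$. Each of $y_1,y_2$ involves at most one full block, so $o_j=2$. This proves the claim.

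*Step 4: fibres.* Let $V_t$ be the projection of $V$ onto the coordinates drawn in the first $t$ stages. The fibres of $V_t\to V_{t-1}$ are parallel affine subspaces. Let $d_t$ be their codimension among the coordinates of stage $t$. Then $\sum_t d_t=d$.

Every fibre $U\subseteq\mathbb R^4$ at the stage of gadget $j$ satisfies

$$\varepsilon(U)\ge o_j-1. \tag{4}$$

For $o_j=0$ there is nothing to prove. For $o_j=1$, changing a leaf in the full block stays inside $V$ and changes exactly one gadget root. So $U$ is parallel to an axis, and contains that axis if it contains the origin. For $o_j=2$, the claim gives $U\subseteq P$, so $0\notin U$.

*Step 5: the probability of $V$.* Assign a function $f_v$ to every root and child $v$, from the bottom up. Leaves get $\mathbf 1$. If $v$ is the parent of the clause of stage $t$, it gets $\theta$ when $d_t=1$ and both children have $\mathbf 1$. Otherwise it gets $\mathbf 1$.

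After stage $t$, call a root or child *open* if it has been drawn and is not the parent of a processed clause. Put

$$\Phi_t=[\text{the coordinates drawn so far lie in }V_t]\cdot\prod_{v\text{ open}}f_v(v).$$

Then $\Phi_0=1$, and the final $\Phi_t$ is the indicator of $V$. We show that

$$\mathbb E[\Phi_t\mid\text{earlier stages}]\le\gamma_t\Phi_{t-1},$$

where $\gamma_t=\rho^{2d_t+o_j-1}$ at gadget $j$, and $\gamma_t=\rho^{2d_t}=(3/4)^{d_t}$ at all other stages. If $\Phi_{t-1}=0$, then $\Phi_t=0$, so assume $\Phi_{t-1}>0$.

At a gadget, the inequality is Theorem 3 together with (4).

At a plain root $v$, the two values contribute $(\frac23,\frac13)$ if $f_v=\mathbf 1$, and $(\frac49,\frac49)$ if $f_v=\theta$. The sum is at most $1$. If $d_t=1$, at most one value is allowed, and it contributes less than $3/4$.

At an ordinary clause, the factor $f_v(v)$ of the parent is replaced by the factors of the two children. If $d_t=1$, at most one value of the first child is allowed. The expected new factor, including the indicator, is bounded as follows.

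| functions of the children | $v=1$ | $v=0,\ d_t=0$ | $v=0,\ d_t=1$ |
|---|---|---|---|
| $\mathbf 1,\mathbf 1$ | $1$ | $1$ | $1/2$ |
| $\mathbf 1,\theta$ | $2/3$ | $1$ | $2/3$ |
| $\theta,\theta$ | $4/9$ | $8/9$ | $4/9$ |

If $d_t=0$, the relevant entries are at most $1=f_v(v)$. If $d_t=1$, the first row gives exactly $\frac34\theta(v)$, and the other rows give less than $\frac34$. This is the required bound in each case.

Multiplying over all stages and using (3), we obtain

$$\mu(S)\le\rho^{\,2d+\sum_j(o_j-1)}\le\rho^{\,m(G)-m(G')}. \qquad\square$$

**Theorem 5.** Every local step of size $K$ on a $3K$-spread formula has branching number at least $2/\sqrt3$. If the step is two-way, its branching number is at least $\tau$.

*Proof.* Add the missing clauses of each gadget that $G$ meets to $G$ and to every $G_i$. This preserves (1) and the numbers $r_i$, and $G$ now has at most $3K$ clauses. By Theorem 4,

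$$1=\mu(R(G))\le\sum_i\mu(R(G_i))\le\sum_i\rho^{r_i}.$$

So $k\ge2$, and the branching number is at least $1/\rho=2/\sqrt3$.

Now let $k=2$ and $r_1\le r_2$. The sum $\rho^{r_1}+\rho^{r_2}$ is less than $1$ for each of

$$(1,14),\quad(2,10),\quad(3,8),\quad(4,6),\quad(5,5).$$

The closest case is $\rho+\rho^{14}<0.8661+0.1335<1$. Since the $r_i$ are integers, $(r_1,r_2)$ is componentwise at most one of

$$(1,13),\quad(2,9),\quad(3,7),\quad(4,5).$$

The sum $\tau^{-r_1}+\tau^{-r_2}$ equals $1$ for $(3,7)$ and exceeds $1.01$ for the other three. Hence the branching number is at least $\tau$. □

Randomizing a step does not beat $2/\sqrt3$ either. Suppose that it draws a replacement $G'$ with $R(G')\subseteq R(G)$, saving $r\ge1$ clauses. The usual induction for success probability $c^{-m}$ requires $\mathbb E\big[c^r[a\in R(G')]\big]\ge1$ for every $a\in R(G)$. Enlarging $G$ as above and averaging over $\mu$ gives $\mathbb E[(c\rho)^r]\ge1$, so $c\ge2/\sqrt3$.

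**Theorem 6.** Consider a local algorithm for X3SAT. Assume that it uses only the standard base cases, or that P ≠ NP. Then its base is at least $2/\sqrt3$. If all its steps are two-way, its base is at least $\tau$.

*Proof.* By Theorem 5, it suffices to show that the algorithm performs a local step on some $3K$-spread formula.

With the standard base cases, it must do so on every large formula from Theorem 1(a), since no other action applies.

In general, suppose that it never does so. Spread formulae have no short clauses, and their components are spread. The algorithm therefore decides every $3K$-spread formula by splitting and base cases alone, in polynomial time. By Theorem 1(b), P = NP. □

## 4 Algorithms for Solving X3SAT

We now show that $\tau$ is attained in our model, and then bound the running time of the algorithm of [3] from below.

### 4.1 A Matching Two-Way Algorithm

The value $\tau$ is due to Zhou and Yin. We give a separate proof because their analysis uses a property quoted from [1]: a variable with two positive occurrences and one negative occurrence lies in a clause without singletons. Their printed rules do not ensure this, as Section 4.2 shows.

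We use four reductions. They are standard; compare [1, 3, 15].

**(R1).** Suppose that a clause repeats a variable, or that two clauses share two variables. Then one 3-clause can be replaced by short clauses, as in (TR4), (TR5), (TR7), (TR8) and (TR13) of [3].

**(R2).** Delete a 3-clause with two singletons.

**(R3).** Suppose that $x$ has degree three and each of its clauses contains a singleton. These clauses say $\ell_i+y_i\le1$, where $\ell_i\in\{x,\neg x\}$ and $y_i$ is a literal. Replace them by a clause $(y_i,y_j,s)$, with a new singleton $s$, for each pair with $\ell_i=\neg\ell_j$. There are at most two such pairs.

**(R4).** Suppose that a sub-formula has between two and six clauses and at most two boundary variables. Replace it by a formula with at most one 3-clause. This is possible because a binary relation with three tuples is defined by one clause with a new singleton, and every other binary relation needs only short clauses.

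**Theorem 7.** There is a local algorithm with two-way steps of size $7$ and the standard base cases whose base is $\tau$.

*Proof.* Eliminate short clauses and apply (R1)–(R4) as long as possible. If no base case applies, choose a variable $x$ of degree at least three.

The other variables in the clauses of $x$ are its *neighbours*. They are distinct by (R1). A clause is *outer* if it contains a neighbour but not $x$. A clause with an assigned variable can be rewritten as short clauses, so it counts as removed.

When we branch on $x$, its clauses are removed in both branches. Each neighbour is assigned in one branch, so each outer clause is removed in at least one. It suffices to find a step with $r_1,r_2\ge3$ and $r_1+r_2\ge10$, since $(3,7)$, $(4,6)$ and $(5,5)$ all have branching number at most $\tau$.

Case 1: $x$ has degree at least five. Five of its clauses give $(5,5)$.

Case 2: $x$ has degree four. By (R2), at least four neighbours occur in outer clauses. So there are at least two outer clauses, and $r_1+r_2\ge10$.

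Case 3: $x$ has degree three. By (R2) and (R3), at least four neighbours occur in outer clauses. If there were at most two outer clauses, they and the clauses of $x$ would have at most two boundary variables, contrary to (R4). If there are at least four, then $r_1+r_2\ge10$.

So assume that there are exactly three, and let $G$ consist of them and the clauses of $x$. Some outer clause $D$ contains two neighbours.

Case 3.1: these neighbours are assigned in different branches. Then $D$ is removed in both, and $r_1+r_2\ge10$.

Case 3.2: they are assigned in the same branch. If this falsifies $D$, the other branch is a reduction. Otherwise it determines the third variable $z$ of $D$. If $z$ occurs outside $G$, one more clause is removed, and $r_1+r_2\ge10$.

It remains to treat the case where $z$ does not occur outside $G$. Let $G_0$ consist of $D$ and the clauses of $x$. No variable of $G_0$ occurs outside $G$. By (R4), $G_0$ has at least three boundary variables, which fill at least three of the six positions in the other two outer clauses. So $G$ has at most three boundary variables, and exactly three by (R4). Branch on one of these, and define the remaining binary relation with at most one 3-clause. This gives $(5,5)$.

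Every step uses at most seven clauses. The base is therefore at most $\tau$, and it equals $\tau$ by Theorem 6. □

### 4.2 Running Time of the Algorithm of Zhou and Yin

Theorem 6 allows any local rules but fixes the measure. The next theorem fixes the rules and so applies to every analysis. It depends on the printed rule set, since (R3) would dissolve the example.

**Theorem 8.** Run the algorithm of [3] with its rules (TR1)–(TR14), choosing the eligible variable of least index in its Case 6. On an infinite family of formulae, its branching tree has $\Omega(2^{m/5})$ leaves, where $2^{1/5}=1.14869\ldots$.

*Proof.* Let $Z$ be obtained from $(c_t,w,w')\wedge(w,z,z)\wedge(w',z',z')$ by replacing $w,w',z,z'$ with wires for $g=3$. It is connected. It is unsatisfiable, because the last two clauses force $w=w'=1$. Let $F_t$ consist of $Z$ and, for $1\le i\le t$, the block

$$(x_i,s_i,y_i),\quad(\neg x_i,s_i',y_i'),\quad(x_i,c_{i-1},u_i),\quad(y_i,\neg y_i',b_i),\quad(u_i,b_i,c_i).$$

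Then $m(F_t)=5t+O(1)$. We first check that no rule applies.

- (TR1)–(TR8) and (TR13) do not apply. No variable is negated in a majority of its occurrences, no clause is short or has a repeated variable or two singletons, and no two clauses share two variables.
- (TR9), (TR11) and (TR12) need three clauses linked in a cycle, with at most one link of opposite signs. The only cycles through three clauses have links $x_i,y_i',y_i$, two of which have opposite signs.
- (TR10) needs a cycle in which all links have opposite signs. There is none.
- (TR14) needs a clause with two never-negated variables all of whose other clauses contain singletons. The only such occurrences are those of $s_i,s_i',c_0$, of $y_i$ in the fourth clause of block $i$, and of $u_1$ in the fifth clause of block $1$. They lie in different clauses.

The algorithm reaches Case 6 with $x_1$. Since $b_1$ is not a singleton, subcases 6.1.1 and 6.1.3 do not apply, and it branches on $x_1$.

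If $x_1=1$, propagation reduces the first block to $(s_1',y_1')$, $(\neg y_1',b_1)$ and $(b_1,c_1)$. If $x_1=0$, it reduces the block to $(c_0,u_1)$ and $(u_1,c_1)$. In both cases (TR3) removes these clauses and leaves $c_1$ as a singleton. Both children are thus $F_{t-1}$ up to renaming. Both are unsatisfiable, so both are explored, and there are at least $2^t$ leaves. □

## 5 Conclusion

For two-way local steps measured in clauses, the base $1.15855\ldots$ of Zhou and Yin is optimal, whatever bounded transformation rules are added. More branches can lower it at most to $2/\sqrt3=1.15470\ldots$. Both statements hold unconditionally for the standard base cases, and for all polynomial-time base cases unless P = NP. We leave open the exact optimum for steps with many branches, which lies between these two numbers.
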